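# On Finding Kings in Tournaments with $K^{7/5+o(1)}$ Queries, with Application to All-Pairs Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

On each instance, the binary classifiers of an all-pairs scheme define a tournament on the $K$ classes. Hamming decoding returns a *king* of this tournament, a class that reaches every other through at most two wins, but it consults on the order of $K^2$ classifiers. *Elimination* consults $K-1$ classifiers and need not return a king. The number of classifiers that a deterministic decoder must consult to find a king has been known since 2003 to lie between $\Omega(K^{4/3})$ and $O(K^{3/2})$. We lower the upper bound to $K^{7/5+o(1)}$. We also show that, for each fixed $0<\eta\le 1/2$, a class that reaches all but a fraction $\eta$ of the classes can be found deterministically with $K^{4/3+o(1)}$ consultations, and that this exponent is optimal. The upper bounds hold for every tournament. They count the consulted classifiers and not the decoder's other computations.

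**Keywords:** All-pairs decoding, kings in tournaments, query complexity, imprecise comparisons

## 1. Introduction

A multiclass classifier is often assembled from binary ones, one for each pair of classes (Friedman, 1996). With $K$ classes there are $\binom K2$ such classifiers, so the cost of a prediction depends on how many of them the decoder consults. Hamming decoding returns a class with the most wins, and in the worst case this takes $\Omega(K^2)$ consultations (Balasubramanian et al., 1997). The *elimination* decoder (Kreßel, 1999, Platt et al., 2000) needs only $K-1$.

Klautau et al. (2003) explained why the two decoders usually perform alike: they agree whenever some class wins all of its comparisons. They also observed that, without such a class, elimination can return the class that Hamming decoding ranks last. The difference can be made quantitative. If no binary classifier has regret above $R$ on an instance, Hamming decoding has regret at most $2R$, while elimination guarantees only $(K-1)R$. A decoder matches the factor 2 exactly when it always returns a *king*, a class that reaches every other through at most two wins. This leads to the question of how many classifiers must be consulted to find one.

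Shen et al. (2003) proved that $O(K^{3/2})$ consultations suffice for a deterministic procedure, and that $\Omega(K^{4/3})$ are necessary. Ajtai et al. (2016) met the same gap in finding an approximate maximum with imprecise comparisons. Later work relaxed the goal. Biswas et al. (2022) found a class that reaches half of the classes with $O(K^{4/3})$ consultations, and Lachish et al. (2022) raised the fraction to $1/2+2/17$ at a polylogarithmic extra cost. With randomization, $O(K)$ consultations suffice in expectation (see Acharya et al., 2018, Abboud et al., 2024). To our knowledge, the deterministic exponent $3/2$ has not been improved before.

We give a deterministic decoder that finds a king of any tournament with $K^{7/5+o(1)}$ consultations. For each fixed $0<\eta\le1/2$, we also find a class that reaches a fraction $1-\eta$ of the classes with $K^{4/3+o(1)}$ consultations, which is the optimal exponent. Only consultations are counted, and the results are asymptotic. The decoder keeps, for each candidate, a set of classes that it is not yet known to reach. It compares two candidates only when either outcome would shrink the winner's set. The main work is a combinatorial theorem showing that two such candidates can always be found.

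Section 2 sets up the notation and relates kings to regret. Section 3 proves the combinatorial theorem, Section 4 derives the decoders from it, and Section 5 concludes.

## 2. Background on All-Pairs Decoding

Fix an instance $\mathbf x$. We write $i\to j$, and say that $i$ *beats* $j$, if the classifier for the pair $\{i,j\}$ selects class $i$. These hard decisions form a *tournament*. Each classifier is trained on only two classes and may behave erratically on the others, so we allow every tournament.

A *decoder* consults classifiers one at a time, choosing each from the previous answers, and then returns a class. All decoders below are deterministic. The *cost* of a decoder is the largest number of classifiers it consults on any tournament.

Let $d(v,k)$ be the length of the shortest directed path from $v$ to $k$, or infinity if there is none, and let $e(v)\stackrel{\text{def}}{=}\max_k d(v,k)$. Class $v$ *reaches* $k$ if $d(v,k)\le2$, and it is a *king* if $e(v)\le2$.

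Let $\pi_k$ be the probability of class $k$ given $\mathbf x$. The $K$-ary regret of returning $v$ and the largest binary regret are, respectively,
$$R_K\stackrel{\text{def}}{=}\max_k\pi_k-\pi_v\qquad\text{and}\qquad R_b\stackrel{\text{def}}{=}\max_{i\to j}\ \max\{\pi_j-\pi_i,0\}.$$
The following is the correspondence between paths and errors used by Ajtai et al. (2016), restated for regret.

**Lemma 1** Fix a tournament, a class $v$ and $c\ge0$. Then $R_K\le cR_b$ for all $\pi$ if and only if $e(v)\le c$.

**Proof** The probability increases by at most $R_b$ at each step of a path, which gives one direction. For the other, choose an integer $j$ with $c<j\le e(v)$, and let $\pi_k=\gamma\min\{d(v,k),j\}$, where $\gamma$ normalizes the sum. Then $R_b\le\gamma$ and $R_K=j\gamma$. □

A class with the most wins is a king (Landau, 1953), so Hamming decoding achieves $c=2$. No smaller factor is possible for $K\ge3$, because there may be no class that beats all the others.

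Elimination repeatedly compares two surviving classes and discards the loser. Suppose that $k+1\to k$ for all $k$, and that the smaller index wins every other pair. Taking the classes in the order $1,2,\ldots,K$, elimination returns class $K$, for which $e(K)=K-1$.

## 3. Conflicts in Complete Relations

This section proves the combinatorial result behind the decoders. Throughout, $m\ge16$ is an integer and
$$r\stackrel{\text{def}}{=}\lceil3\ln m\rceil,\qquad\Lambda\stackrel{\text{def}}{=}16\ln^2m,\qquad\beta\stackrel{\text{def}}{=}\frac1{4r^3}.$$

A *system* consists of a nonempty set $\Omega$ of at most $m$ points, a relation $\succeq$ on $\Omega$, and a probability distribution $P_x$ on $\Omega$ for each point $x$. The relation must be *complete*: $x\succeq y$ or $y\succeq x$ for all $x,y$, and in particular $x\succeq x$. It need not be transitive. We write $x\succ y$ when $y\succeq x$ fails. Two points $x,y$, possibly equal, form a *$\delta$-conflict* if
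$$P_x\{z:y\succeq z\}>\delta\qquad\text{and}\qquad P_y\{z:x\succeq z\}>\delta.\tag{1}$$
We will show that every system has a $\delta$-conflict with $\delta=m^{-o(1)}$. In the application, $P_x$ is spread over the classes that a candidate is not yet known to reach, and a conflict is a pair of candidates who can each help the other.

The case in which every $P_x$ is a point mass shows the idea. There is then a cycle $x_0,x_1,\ldots,x_n=x_0$, with $P_{x_i}$ concentrated on $x_{i+1}$. In the absence of conflicts, $x_{i-1}\succeq x_{n-i+1}$ implies $x_i\succ x_{n-i}$. Starting from $x_0\succeq x_n$, we arrive at the contradiction $x_n\succ x_0$.

For general distributions each implication can fail with probability $\delta$, and the number of steps can be far larger than $1/\delta$. Section 3.1 keeps these failures from accumulating, and Section 3.2 supplies a substitute for the cycle.

### 3.1 Chains of Linked Matrices

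All matrices here are nonempty, have entries in $\{0,1\}$, and have at most $m$ rows and at most $m$ columns. Different matrices may have different sizes.

Suppose that each row $x$ of $\mathbf M$ is given a distribution $\mu_x$ on the rows of $\mathbf M'$, and each column $y$ of $\mathbf M'$ is given a distribution $\nu_y$ on the columns of $\mathbf M$. We say that $\mathbf M$ is *$\delta$-linked* to $\mathbf M'$ if these distributions can be chosen so that, for all such $x$ and $y$,
$$\mu_x\{x':\mathbf M'(x',y)=0\}\le\delta\qquad\text{or}\qquad\nu_y\{y':\mathbf M(x,y')=1\}\le\delta.\tag{2}$$
The next lemma composes on the order of $1/\delta$ links while losing only the factor $\Lambda$.

**Lemma 2** Let $\delta>0$ and $1\le k\le1/(8\delta)$. If $\mathbf M_{t-1}$ is $\delta$-linked to $\mathbf M_t$ for $t=1,\ldots,k$, then $\mathbf M_0$ is $\Lambda\delta$-linked to $\mathbf M_k$.

**Proof** Note that $\Lambda\ge4r\ln m$. If $2r\delta>1$, then $\Lambda\delta>1$ and there is nothing to prove. Otherwise let $L=\lfloor1/(2r\delta)\rfloor$, so that $L\ge1/(4r\delta)$.

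Let $\mu^t$ and $\nu^t$ be the distributions of link $t$. A pair consisting of a row of $\mathbf M_{t-1}$ and a column of $\mathbf M_t$ has *row type* if it satisfies the first inequality in (2). Otherwise it has *column type*, and satisfies the second.

A *row path* $\bar x=(x_0,\ldots,x_k)$ selects one row of each matrix, and a *column path* $\bar y=(y_0,\ldots,y_k)$ selects one column of each. We say that, at step $t$,

- $\bar x$ *faults* against $\bar y$ if $(x_{t-1},y_t)$ has row type and $\mathbf M_t(x_t,y_t)=0$;
- $\bar y$ *faults* against $\bar x$ if $(x_{t-1},y_t)$ has column type and $\mathbf M_{t-1}(x_{t-1},y_{t-1})=1$.

If $\mathbf M_0(x_0,y_0)=1$ and $\mathbf M_k(x_k,y_k)=0$, the entry $\mathbf M_t(x_t,y_t)$ changes from 1 to 0 at some step, and one of the two paths faults there.

We first decide which alternative of (2) each pair will satisfy in the composed link. Fix a row $x$ of $\mathbf M_0$ and a column $y$ of $\mathbf M_k$, and define
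$$\mathcal X_{xy}=\{\bar x:x_0=x,\ \mathbf M_k(x_k,y)=0\},\qquad\mathcal Y_{xy}=\{\bar y:y_k=y,\ \mathbf M_0(x,y_0)=1\}.$$
In every pair from $\mathcal X_{xy}\times\mathcal Y_{xy}$, one path faults against the other. Apply the minimax theorem to the game on this product whose payoff is 1 if the row path faults and 0 otherwise. At least one of the following holds, vacuously so if one of the two sets is empty.

(a) There is a distribution $D_{xy}$ on column paths against which every member of $\mathcal X_{xy}$ faults with probability at least $1/2$.

(b) There is a distribution on row paths against which every member of $\mathcal Y_{xy}$ faults with probability at least $1/2$.

Now fix $x$, and let $Y_x$ be the set of columns $y$ for which (a) holds. We claim that, for every $T\subseteq Y_x$ with $|T|\le L$, some row of $\mathbf M_k$ equals 1 on all of $T$.

To prove the claim, draw $r$ column paths from $D_{xy}$ for each $y\in T$, all independently. Then generate a row path from $x_0=x$, drawing $x_t$ from $\mu^t_{x_{t-1}}$ conditioned on not faulting at step $t$ against any sampled path. Each sampled path excludes mass at most $\delta$, so the allowed mass $A_t$ is at least $1-Lr\delta\ge1/2$. Given the samples, a row path starting at $x$ is generated with probability
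$$Q(\bar x)=I(\bar x\text{ faults against no sampled path})\prod_{t=1}^k\frac{\mu^t_{x_{t-1}}(x_t)}{A_t},$$
where $I(\cdot)$ is the indicator function.

Fix $y\in T$, and define $Q'$ and $A'_t$ in the same way, but without the $r$ paths sampled for $y$. Then $A'_t\le A_t+r\delta\le(1+2r\delta)A_t$. Since $2r\delta k\le r/4$,
$$Q(\bar x)\le e^{r/4}\,Q'(\bar x)\,I(\bar x\text{ faults against none of the paths sampled for }y).$$
The distribution $Q'$ is independent of the paths sampled for $y$. For $\bar x\in\mathcal X_{xy}$, the last indicator has expectation at most $2^{-r}$ by (a). Taking expectations and summing over $\mathcal X_{xy}$ gives
$$\Pr[\mathbf M_k(x_k,y)=0]\le(e^{1/4}/2)^r\le m^{-1.3}.$$
A union bound over the at most $m$ columns in $T$ proves the claim.

Finally we turn the claim into a distribution. If $Y_x$ is empty, let $\mu_x$ be arbitrary. Otherwise let $\omega$ be any distribution on $Y_x$, and for a row $x'$ of $\mathbf M_k$ let $\omega_{x'}=\omega\{y:\mathbf M_k(x',y)=0\}$. Applying the claim to $L$ independent draws from $\omega$ shows that $\sum_{x'}(1-\omega_{x'})^L\ge1$. Hence some row has
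$$\omega_{x'}\le\frac{\ln m}{L}\le4r\delta\ln m\le\Lambda\delta.$$
By the minimax theorem, there is a single distribution $\mu_x$ such that $\mu_x\{x':\mathbf M_k(x',y)=0\}\le\Lambda\delta$ for every $y\in Y_x$.

The same argument applies with rows and columns exchanged, zeros and ones exchanged, and the order of the matrices reversed. It gives distributions $\nu_y$ such that $\nu_y\{y':\mathbf M_0(x,y')=1\}\le\Lambda\delta$ whenever (b) holds. Every pair satisfies (a) or (b), which proves the lemma. □

**Lemma 3** Let $j,k$ be positive integers and $0<\delta\le1/(8k\Lambda^j)$. No chain of at most $k^j$ $\delta$-links leads from an all-ones matrix to an all-zeros matrix.

**Proof** Split such a chain into groups of $k$ consecutive links, the last possibly shorter, and apply Lemma 2 to each group. The bound on $\delta$ allows this to be done $j$ times. The result is a single link with parameter $\Lambda^j\delta<1$. But from an all-ones matrix to an all-zeros matrix, both probabilities in (2) equal 1. □

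### 3.2 Walks with Deadlines

Given a system and a point $w$, define
$$C_0(w)\stackrel{\text{def}}{=}\{z:z\succ w\}\qquad\text{and}\qquad C_n(w)\stackrel{\text{def}}{=}\{x:P_x(C_{n-1}(w))\ge1-\beta\}.$$
Consider a walk that moves from $x$ to a point drawn from $P_x$. If it starts in $C_n(w)$, then by excluding mass at most $\beta$ at each step, we can make it end at a point $z\succ w$ after exactly $n$ steps.

**Lemma 4** In every system there are a point $w$ and an integer $1\le n\le4^r$ such that $w\notin C_n(w)$.

**Proof** Assume that $w\in C_n(w)$ for all $w$ and all $1\le n\le4^r$.

A *position* $(x,a)$ and a *deadline* $(w,t)$ each consist of a point and an integer time. The position *meets* the deadline if $a\le t$ and $x\in C_{t-a}(w)$. It meets a set of deadlines if it meets each of them. The union bound gives the following extension property: if $(x,a)$ meets a set of fewer than $1/\beta$ deadlines, all later than $a$, then some position $(x',a+1)$ meets the same set.

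A *configuration* $(x,a,\mathcal D,B,J)$ consists of a position $(x,a)$, a set $\mathcal D$ of deadlines, a set $B$ of points, and a nonempty set of times $J\subseteq\{a+1,\ldots,4^r\}$. We require that all deadlines in $\mathcal D$ be later than $\max J$, and that $(x,a)$ meet $\mathcal D\cup(B\times J)$. Its *outcome set* is
$$Z(\mathcal D,B,J)\stackrel{\text{def}}{=}\{z:(z,t)\text{ meets }\mathcal D\cup(B\times\{t\})\text{ for some }t\in J\}.$$
By repeated use of the extension property, the outcome set is nonempty whenever $|\mathcal D|+|B|<1/\beta$.

Start with any $x$, with $a=0$, $\mathcal D=B=\emptyset$ and $J=\{1,\ldots,4^r\}$. We perform $r$ rounds. Each divides $|J|$ by 4 and multiplies the size of the outcome set by at most $2/3$.

In a round, let $Z=Z(\mathcal D,B,J)$, and split $J$ into its earlier half $J_1$ and its later half $J_2$. Choose $J_0\subseteq J_2$, with $|J_0|\le3r$, such that every position in $\Omega\times J_1$ that meets $B\times J_0$ also meets $B\times\{t'\}$ for at least half of the times $t'\in J_2$. To see that $J_0$ exists, draw $3r$ times independently and uniformly from $J_2$. Each position violates the requirement with probability at most $2^{-3r}$, and there are at most $m4^r/2<2^{3r}$ positions. Let
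$$\mathcal D'=\mathcal D\cup(B\times J_0)\qquad\text{and}\qquad Z_1=Z(\mathcal D',B,J_1)\subseteq Z.$$

If $|Z_1|\le\frac23|Z|$, choose any $J'\subseteq J_1$ of size $|J|/4$ and continue with $(x,a,\mathcal D',B,J')$. This is a configuration, and its outcome set is contained in $Z_1$.

If $|Z_1|>\frac23|Z|$, use completeness to choose $w\in Z_1$ such that $w\succeq z$ for at least half of the points $z\in Z_1$. For some $t\in J_1$, the position $(w,t)$ meets $\mathcal D'$. By the choice of $J_0$, it meets $B\times J'$ for some $J'\subseteq J_2$ of size $|J|/4$. By the initial assumption it also meets $\{w\}\times J'$. We can therefore continue with $(w,t,\mathcal D,B\cup\{w\},J')$. The new outcome set is contained in $\{z\in Z:z\succ w\}$, which has at most $|Z|-|Z_1|/2\le\frac23|Z|$ points.

After $r$ rounds the outcome set has size at most $(2/3)^rm<1$. However, each round adds at most one point to $B$, or at most $3r^2$ deadlines to $\mathcal D$. Thus $|\mathcal D|+|B|\le3r^3<1/\beta$, and the outcome set is nonempty. This is a contradiction. □

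### 3.3 Existence of Conflicts

Let $j=\lceil\sqrt{\ln m/\ln\ln m}\,\rceil$ and $k=\lceil4^{r/j}\rceil$, and define
$$\delta(m)\stackrel{\text{def}}{=}\frac{\beta}{8k\Lambda^j}=e^{-O(\sqrt{\ln m\,\ln\ln m})}.\tag{3}$$

**Theorem 5** Every system on at most $m$ points has a $\delta(m)$-conflict.

**Proof** Suppose there is none, and take $w$ and $n$ from Lemma 4. Let $Z_0=\{w\}$, and let $Z_i=\Omega\setminus C_{n-i}(w)$ for $1\le i\le n$. For $i<n$, every $x\in Z_i$ has $P_x(Z_{i+1})>\beta$. In particular all the sets $Z_i$ are nonempty. Also, $Z_n=\{z:w\succeq z\}$.

Define matrices $\mathbf M_0,\ldots,\mathbf M_n$, where $\mathbf M_i$ has rows $Z_i$ and columns $Z_{n-i}$. Let $\mathbf M_0$ be all ones, let $\mathbf M_n$ be all zeros, and let $\mathbf M_i(x,y)=I(x\succeq y)$ for $0<i<n$. In each of these matrices, including the first and the last, an entry 1 at $(x,y)$ implies $x\succeq y$, and an entry 0 implies $y\succeq x$.

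To link $\mathbf M_{i-1}$ to $\mathbf M_i$, use $\mu_x=P_x(\cdot\mid Z_i)$ for $x\in Z_{i-1}$, and $\nu_y=P_y(\cdot\mid Z_{n-i+1})$ for $y\in Z_{n-i}$. The two probabilities in (2) are at most $P_x\{z:y\succeq z\}/\beta$ and $P_y\{z:x\succeq z\}/\beta$, respectively. Since $x,y$ do not form a conflict, one of them is at most $\delta(m)/\beta=1/(8k\Lambda^j)$. As $n\le4^r\le k^j$, this contradicts Lemma 3. □

We note that $\delta(m)$ cannot be replaced by a constant. On $\mathbb Z_3^\ell$, let $x\succeq y$ if $x=y$, or if $x_i=y_i+1$ at the first coordinate $i$ where they differ. Let $P_x$ add 1 to a uniformly chosen coordinate of $x$. Whenever $x\succeq y$ we have $P_x\{z:y\succeq z\}\le1/\ell$, so this system on $m=3^\ell$ points has no $(1/\log_3m)$-conflict.

## 4. Bounds on the Number of Consulted Classifiers

We now apply Theorem 5 to decoding. The decoder begins by consulting a sparse pseudorandom set of classifiers, as do Lachish et al. (2022). It then finds a class that reaches most classes, and finally deals with the remaining ones.

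### 4.1 A Sparse Set of Classifiers

Theorem 5 requires a complete relation, while the decoder sees only a small fraction of the pairs. The next lemma bridges the two, and its numbers $a(w,z)$ are used only in the analysis. It is a *dense model* statement, and the minimax argument follows Reingold et al. (2008) and Gowers (2010).

We use the contraction inequality (Ledoux and Talagrand, 1991) in the form given by Shalev-Shwartz and Ben-David (2014, Lemma 26.9). For a bounded set $\mathcal G$ of vectors, independent uniform signs $\sigma_e$, and a 1-Lipschitz function $\psi$,
$$\mathbb E\sup_{g\in\mathcal G}\sum_e\sigma_e\psi(g_e)\le\mathbb E\sup_{g\in\mathcal G}\sum_e\sigma_eg_e.\tag{4}$$

Given a set $G$ of pairs of classes and a tournament, let
$$N(w)\stackrel{\text{def}}{=}\{z:\{w,z\}\in G,\ w\to z\}.$$

**Lemma 6** Let $2\le s\le K$ be an integer and $0<\varepsilon\le1$, and suppose that $p\stackrel{\text{def}}{=}2048\ln K/(s\varepsilon^2)\le1$. There is a set $G$ of at most $pK^2$ pairs with the following property. For every tournament there are numbers $a(w,z)\ge0$, with $a(w,w)=0$ and $a(w,z)+a(z,w)=1$ for $w\ne z$, such that
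$$\sum_{w\in X}\sum_{z\in U}a(w,z)\le\frac1p\sum_{w\in X}|N(w)\cap U|+\varepsilon|X||U|\tag{5}$$
for all sets $X$ and $U$ of at least $s$ classes each.

**Proof** By averaging over subsets, it suffices to treat $|X|=|U|=s$. Let $\mathcal F$ be the convex hull of the zero function and the functions $I(w\in X,z\in U)/s^2$ for such sets. It has at most $K^{2s}$ extreme points. For a pair $e=\{w,z\}$ with $w<z$, write $f^+_e=f(w,z)$, $f^-_e=f(z,w)$, and
$$\phi_e(f)=\min\{f^+_e,f^-_e\}=\tfrac12\left(f^+_e+f^-_e-|f^+_e-f^-_e|\right).$$

Include each pair $e$ in $G$ independently with probability $p$, and let $\xi_e=I(e\in G)$. For $\lambda=\varepsilon/32$ and an independent uniform sign $\sigma_e$,
$$\mathbb E\exp(\lambda\sigma_e\xi_e)=1+p(\cosh\lambda-1)\le\exp(p\lambda^2).$$
At an extreme point, $s^2\sum_e\sigma_e\xi_ef^+_e$ is a sum of at most $s^2$ independent terms $\sigma_e\xi_e$. Bounding the exponential of a maximum by the sum of the exponentials gives
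$$\mathbb E\sup_{f\in\mathcal F}\sum_e\sigma_e\xi_ef^+_e\le\frac{2s\ln K+ps^2\lambda^2}{\lambda s^2}=2p\lambda.$$
The same bound holds for $f^-$ and for $-f^-$. Applying (4) with $\psi(t)=-|t|$, conditionally on $G$, we obtain $\mathbb E\sup_f\sum_e\sigma_e\xi_e\phi_e(f)\le4p\lambda$. By symmetrization,
$$\mathbb E\sup_{f\in\mathcal F}\sum_e(p-\xi_e)\phi_e(f)\le8p\lambda=\frac{p\varepsilon}4.$$
This supremum is nonnegative, so it is at most $p\varepsilon$ with probability at least $3/4$. Also $|G|\le pK^2$ with probability at least $1/2$. Fix a set $G$ with both properties.

For any tournament and any $f\in\mathcal F$, minimizing over the admissible $a$ gives
$$\min_a\sum_{w,z}f(w,z)a(w,z)=\sum_e\phi_e(f)\le\frac1p\sum_{e\in G}\phi_e(f)+\varepsilon\le\frac1p\sum_w\sum_{z\in N(w)}f(w,z)+\varepsilon.$$
Both $a$ and $f$ range over polytopes. By the minimax theorem, a single $a$ satisfies this inequality for all $f\in\mathcal F$, which yields (5). □

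### 4.2 Bounds for Reaching Most Classes

**Theorem 7** Let $K$ be sufficiently large, $K^{-1/4}\le\eta\le1/2$, and $s=\lceil(\eta K^2)^{1/3}\rceil$. There is a deterministic decoder of cost at most
$$K^{4/3}\,\eta^{-1/3}\,e^{O(\sqrt{\ln K\,\ln\ln K})}$$
that finds a class $v$, a set $S$ of at most $s$ classes beaten by $v$, and a set $U$ of at most $\eta K$ classes, such that every class outside $U$ is beaten by a member of $S$. In particular, $v$ reaches at least $(1-\eta)K$ classes.

**Proof** Set
$$\varepsilon=\frac{\delta(K^2)}6,\qquad p=\frac{2048\ln K}{s\varepsilon^2},\qquad u=\frac s\varepsilon,\qquad q=\frac{2u}{\eta K}.$$
By (3), $1/\varepsilon=e^{O(\sqrt{\ln K\ln\ln K})}$ and $1/\varepsilon\ge8\ln(K+1)$. Since $s\ge K^{7/12}$ and $q\le4K^{-1/6}/\varepsilon$, we have $p,q\le1$ for large $K$. The decoder has three stages.

*Stage 1.* Consult all pairs in the set $G$ of Lemma 6. This determines the sets $N(w)$. For a set $S$ of classes, let $U(S)$ be the set of classes outside $\bigcup_{w\in S}N(w)$.

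*Stage 2.* Without consulting any classifier, find by exhaustive search a set $W$ of at most $4u/\eta$ classes such that
$$|S|\le s\ \text{ and }\ |U(S)|>\eta K\quad\Longrightarrow\quad|U(S)\cap W|\ge u.\tag{6}$$
Such a set exists by the usual argument for $\varepsilon$-nets (Haussler and Welzl, 1987). Include each class independently with probability $q$. By the Chernoff bound, (6) fails for a given $S$ with probability at most $e^{-u/4}\le(K+1)^{-2s}$, and there are at most $(K+1)^s$ sets $S$. Moreover, $|W|\le2qK=4u/\eta$ with probability at least $1/2$.

*Stage 3.* For each $v\in W$ keep a set $S_v$, initially empty, and write $U_v=U(S_v)\cap W$. Call $w$ *useful* to $v$ if
$$|N(w)\cap U_v|\ge\varepsilon p\,|U_v|.$$
While $|U_v|\ge u$ for all $v\in W$, choose two distinct classes of $W$ that are useful to each other, consult their classifier, and add the loser to the winner's set. As soon as some $|U_v|<u$, return $v$, $S_v$ and $U(S_v)$.

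Suppose for now that a mutually useful pair always exists. Each win of $v$ multiplies $|U_v|$ by at most $1-\varepsilon p$. Since $\varepsilon ps>\ln K$, the stage ends before any class has more than $s$ wins. The output then has the required properties by (6). The cost is at most
$$pK^2+s|W|\le\frac{2048K^2\ln K}{s\varepsilon^2}+\frac{4s^2}{\varepsilon\eta},$$
which is within the stated bound.

It remains to show that Stage 3 cannot get stuck. Suppose that all $|U_v|\ge u$, and that no two distinct classes of $W$ are useful to each other. Take the numbers $a(w,z)$ from Lemma 6, and for $v\in W$ define the exceptional set
$$E_v=\{v\}\cup\Big\{w\in W:\ w\text{ is not useful to }v\text{ and }\sum_{z\in U_v}a(w,z)>2\varepsilon|U_v|\Big\}.$$
If the second set in this union had at least $s$ members, it would violate (5) with $U=U_v$. Hence $|E_v|\le s$.

We build a system on $\Omega=W\times W$, where the first coordinate serves to absorb the exceptions. Declare $(c,w)\succeq(v,z)$ if at least one of the following holds:

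(i) $z\in E_c$;

(ii) $w\notin E_v$, and either $w=z$ or $a(w,z)\ge1/2$.

This relation is complete. Indeed, if $z\in E_c$ or $w\in E_v$, then (i) applies in one of the two directions, and otherwise (ii) does. Let $P_{(c,v)}$ be the uniform distribution on $\{v\}\times U_v$.

Consider any two points $x=(c,w)$ and $y=(c',v)$. After exchanging them if necessary, either $w=v$ or $w$ is not useful to $v$. We bound the fraction of $z\in U_v$ with $(c,w)\succeq(v,z)$.

Condition (i) holds for a fraction at most $s/u=\varepsilon$. If $w\in E_v$, condition (ii) never holds. If $w\notin E_v$, then $w\ne v$, so $w$ is not useful to $v$, and therefore $\sum_{z\in U_v}a(w,z)\le2\varepsilon|U_v|$. In that case (ii) holds for a fraction at most $1/u+4\varepsilon\le5\varepsilon$.

In all cases $P_y\{y':x\succeq y'\}\le6\varepsilon=\delta(K^2)$. The system thus has at most $K^2$ points and no $\delta(K^2)$-conflict, contradicting Theorem 5. □

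For fixed $\eta$, Theorem 7 gives cost $K^{4/3+o(1)}$. The adversary of Shen et al. (2003) shows that this exponent is optimal. We include the short argument.

**Lemma 8** A deterministic decoder whose output always reaches at least $K/2$ classes has cost $\Omega(K^{4/3})$.

**Proof** Answer each new consultation in favor of the class with fewer wins so far, breaking ties arbitrarily. Suppose that the decoder returns $v$ after $n$ consultations. Call a class *light* if it ends with at most $4n/K$ wins. At most $K/4$ classes are not light.

The $i$-th class beaten by any given class already had at least $i-1$ wins. Each class therefore beats at most $4n/K+1$ light classes, and at most $\sqrt{2n}+1$ classes in total.

Let $S$ be the set of classes seen to lose to $v$. Complete the tournament so that $v$ loses all its unconsulted pairs, and members of $S$ lose their unconsulted pairs with classes outside $S\cup\{v\}$. Then $v$ reaches at most
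$$1+K/4+(\sqrt{2n}+2)(4n/K+1)$$
classes. For this to be at least $K/2$, we need $n=\Omega(K^{4/3})$. □

### 4.3 Bounds for Finding a King

We use the decoder of Shen et al. (2003) on a small remaining set of classes. With $n$ classes left, it consults all pairs among $\lceil\sqrt n\,\rceil$ of them, picks one with the most wins, and compares that class with all the others. If none beats it, that class is returned. Otherwise only the classes that beat it are kept, and any king among them is also a king of the previous set. Each round costs $O(n)$ and removes at least $\sqrt n/2$ classes, so the total cost is $O(n^{3/2})$.

**Theorem 9** There is a deterministic decoder that returns a king of every tournament on $K$ classes and has cost at most
$$K^{7/5}\,e^{O(\sqrt{\ln K\,\ln\ln K})}.$$

**Proof** For bounded $K$, consult all pairs. Otherwise apply Theorem 7 with $\eta=K^{-1/5}$. Its cost is within the stated bound, because $4/3+1/15=7/5$. It returns $v$, $S$ and $U$ with $|S|\le\lceil K^{3/5}\rceil$ and $|U|\le K^{4/5}$.

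Let $S^+=S\cup\{v\}$, and consult all pairs with one class in $U\setminus S^+$ and the other in $S^+$. This costs $O(K^{7/5})$. Let $T$ be the set of classes in $U\setminus S^+$ that beat every member of $S^+$. Each class outside $T$ belongs to $S^+$ or is beaten by a member of $S^+$.

If $T$ is empty, then $v$ is a king, because it beats every member of $S$. Otherwise find a king $v^*$ of the tournament restricted to $T$, at cost $O(|T|^{3/2})=O(K^{6/5})$. This class reaches all of $T$. It also beats every member of $S^+$, so it reaches every class outside $T$. □

By Lemma 1, this decoder satisfies $R_K\le2R_b$ on every instance, as Hamming decoding does. A class that beats all the others is the only king, so the decoder also agrees with Hamming decoding and elimination whenever there is a unanimous winner.

Theorem 9 applies as well to the model of Ajtai et al. (2016), in which a comparison is correct when two values differ by more than a threshold and arbitrary otherwise. The value of a king is within twice the threshold of the maximum. Such an element can therefore be found deterministically among $K$ with $K^{7/5+o(1)}$ comparisons.

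## 5. Conclusions

We showed that a king of any tournament can be found deterministically with $K^{7/5+o(1)}$ queries, improving the bound $O(K^{3/2})$. This many classifiers suffice for an all-pairs decoder to retain the worst-case regret factor of Hamming decoding. For reaching a fraction $1-\eta$ of the classes, with $0<\eta\le1/2$ fixed, the optimal exponent is $4/3$.

The exponent for exact kings is not settled, and now lies between $4/3$ and $7/5$. We also do not know whether $\delta(m)$ in Theorem 5 can be made inverse polylogarithmic. Finally, the constants are large and the sets $G$ and $W$ are obtained by exhaustive search, so a computationally efficient decoder of the same cost remains to be found.
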